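# Empirical Risk Minimizers That Generalize Are Stable

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove that the hypothesis stability of every empirical risk minimizer is at most the sum of its expected risk deviances at two consecutive sample sizes. No convexity, uniqueness, boundedness or capacity assumption is needed, and ties may be broken arbitrarily. We also obtain bounds of optimal order for the removal of many points and for the diameter of the set of almost minimizers. As applications we determine the worst-case stability of empirical risk minimization over VC classes and show that support vector machines (SVMs) with offset are hypothesis stable.

**Keywords** Learning · Hypothesis stability · Generalization · Empirical risk minimization

## 1 Introduction

Bousquet and Elisseeff (2002) and Kutin and Niyogi (2002) showed that stable algorithms generalize, and for uniform stability the optimal bounds are now known (Nguyen-Cung and Nguyen 2026; Dewasurendra 2026). Much less is known about which algorithms are stable. Without strong convexity, one sample point can move an empirical risk minimizer to a distant model, and so such minimizers are usually treated as unstable. Kearns and Ron (1999) replaced the hypothesis stability of Devroye and Wagner (1979) by a weaker notion in order to cover them. Hush, Scovel and Steinwart (2007) introduced graphical algorithms to handle the SVM with offset, which they regarded as unstable in all the established senses.

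There are partial converses. Mukherjee et al. (2006) showed that consistency of empirical risk minimization is equivalent to stability of the loss *at the deleted point*. Shalev-Shwartz et al. (2010) showed that a learnable problem admits *some* stable algorithm. For the change of a given minimizer at an independent test point, the closest result we know is that of Caponnetto and Rakhlin (2006). They prove that over a bounded Donsker class the diameter of the set of $o(n^{-1/2})$-minimizers tends to zero, with a polynomial rate under further entropy and Gaussian approximation assumptions. Kur et al. (2023) give related results for least squares.

We show that for empirical risk minimizers generalization alone implies hypothesis stability, at the same rate and with an optimal constant. We then extend this to arbitrary algorithms in terms of their optimization error, and prove a sharp diameter bound that needs no Donsker assumption. Sect. 2 states the results and Sect. 3 proves them.

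## 2 Results

Let $P$ be a probability measure on $Z$, let $\mathcal F$ be a nonempty set and let $L:\mathcal F\times Z\to\mathbb R$ be a loss. For $T=(z_1,\dots,z_n)$ write

$$
\mathcal R_P(f):=\mathbb E_{z\sim P}L(f,z),\qquad S_T(f):=\sum_{i=1}^nL(f,z_i),\qquad \mathcal R_T(f):=\frac1nS_T(f).
$$

For $\xi\ge0$ the set of $\xi$-minimizers is

$$
A_T^\xi:=\{f\in\mathcal F:\mathcal R_T(f)\le\inf\mathcal R_T+\xi\}.
$$

An algorithm $\hat A$ assigns a model $\hat A_T$ to every nonempty finite sample. It is an *empirical risk minimizer* (ERM) if $\hat A_T\in A^0_T$ for all $T$. The selection need not be symmetric in the data or consistent between samples. A penalty $\Omega(f)$ is covered by adding it to $L$, which does not change $\mathcal R_P-\mathcal R_T$.

Throughout, $L(f,z)$, $L(\hat A_T,z)$, $L(\hat A_T,z_i)$ and $\inf\mathcal R_T$ are assumed measurable and integrable. For $T\sim P^n$, the expected deviance and the expected optimization error are

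$$
\Delta_n:=\mathbb E\big(\mathcal R_P(\hat A_T)-\mathcal R_T(\hat A_T)\big),\qquad
\xi_n:=\mathbb E\big(\mathcal R_T(\hat A_T)-\inf\mathcal R_T\big).
$$

We write $T^{-i}$ and $T^{-I}$ for $T$ with the position $i$, or the set of positions $I$, removed.

**Definition 2.1** Let $T\sim P^n$, $z\sim P$, a uniform index $i$ and a uniform $k$-subset $I$ of $\{1,\dots,n\}$ be independent. For $1\le p\le\infty$ put

$$
\beta_n(p):=\|L(\hat A_T,z)-L(\hat A_{T^{-i}},z)\|_p,\qquad
\pi_n(p):=\|L(\hat A_T,z_i)-L(\hat A_{T^{-i}},z_i)\|_p,
$$

and for $1\le k<n$ put

$$
\beta_{n,k}:=\mathbb E\,|L(\hat A_T,z)-L(\hat A_{T^{-I}},z)|.
$$

We call $\beta_n:=\beta_n(1)$ the *hypothesis stability* and $\pi_n:=\pi_n(1)$ the *pointwise hypothesis stability*.

For symmetric algorithms these are the quantities of Bousquet and Elisseeff (2002). Our first theorem bounds both by the deviance.

**Theorem 2.2** *For every ERM, every $P$ and every $n\ge2$,*

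$$
\beta_n\le\pi_n+\pi_{n+1}\le\Delta_{n-1}+\Delta_n. \tag{1}
$$

*Moreover $\beta_n(p)\le2\pi_n(p)+\pi_{n+1}(p)$ for all $1\le p\le\infty$. If $L(\hat A_{T^{-i}},z_i)-L(\hat A_T,z_i)\le\epsilon$ for all $i$ and all samples of sizes $n$ and $n+1$, then $\hat A$ is uniformly stable:*

$$
|L(\hat A_T,z)-L(\hat A_{T^{-i}},z)|\le2\epsilon\qquad\text{for all }T\in Z^n,\ i,\ z.
$$

The second inequality in (1) rests on the positivity property of Mukherjee et al. (2006). The new step is the passage from the deleted point to every other point.

**Example 2.3** Let $P$ be uniform on $[0,1]$, let $\mathcal F$ consist of the Borel sets, and let $L(f,z)=\mathbf 1_f(z)$. Given sets $B_n$, the rule $\hat A_T=B_n\setminus\{z_1,\dots,z_n\}$ is an ERM with $\Delta_n=P(B_n)$. If $B_{n-1}$ and $B_n$ are disjoint, equality holds throughout (1). If they coincide then $\beta_n=0$, so (1) cannot be reversed.

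The next theorem applies to all algorithms. It says that an unstable algorithm must either overfit or fail to optimize.

**Theorem 2.4** *Let $\hat A$ be any algorithm and $1\le k<n$. Let $\Delta>0$ and $\xi\ge0$ satisfy $\Delta_m\le\Delta$ and $\xi_m\le\xi$ for $m\in\{n-k,n\}$. Then*

$$
\beta_{n,k}\le16\sqrt k\,(\Delta+\xi)+32\sqrt{n\xi(\Delta+\xi)}.
$$

*In particular, every ERM satisfies $\beta_{n,k}\le16\sqrt k\,\Delta$.*

To handle changes chosen after seeing the sample, we need to control all almost minimizers at once. Put

$$
G_n:=\mathbb E\sup_f\big(\mathcal R_P(f)-\mathcal R_T(f)\big),\qquad
\bar G_n:=\mathbb E\sup_f|\mathcal R_P(f)-\mathcal R_T(f)|,
$$

and denote the centered loss difference by

$$
D_{fg}(z):=L(f,z)-L(g,z)-\mathcal R_P(f)+\mathcal R_P(g).
$$

**Theorem 2.5** *Let $\mathcal F$ be countable. For all $n\ge1$ and $\xi>0$,*

$$
\mathbb E\sup_{f,g\in A_T^\xi}\int\min\Big\{|D_{fg}|,\frac{D_{fg}^2}{n\xi}\Big\}\,dP\le512\,G_n. \tag{2}
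$$

*If $0\le L\le1$, then for all $\xi\ge0$,*

$$
\mathbb E\sup_{f,g\in A_T^\xi}\|L(f,\cdot)-L(g,\cdot)\|_{L_2(P)}^2\le512\max\{2,n\xi\}\,G_n+2\bar G_n+\xi. \tag{3}
$$

**Remark 2.6** A bounded Donsker class has $\bar G_n=O(n^{-1/2})$ (van der Vaart and Wellner 1996, Sect. 2.3). The right side of (3) is then $O(n^{-1/2}+\sqrt n\,\xi)$, which gives the theorem of Caponnetto and Rakhlin (2006) with a rate and without Gaussian approximation. Inequality (3) also applies to bounded Glivenko–Cantelli classes that are not Donsker: the diameter tends to zero whenever $\xi\to0$ and $n\xi G_n\to0$. One may view (2) as a metric counterpart of the isolation lemma of Mulmuley et al. (1987).

We now turn to classification, where $Z=X\times\{-1,1\}$, the models are measurable maps $X\to\{-1,1\}$ and $L$ is the 0–1 loss. Here $\beta_{n,k}$ is the probability that a prediction changes after $k$ random deletions. Its adversarial counterpart is the (outer) expectation

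$$
\alpha_{n,k}:=\mathbb E\sup_{T'}P\big(\hat A_T(x)\ne\hat A_{T'}(x)\big),
$$

where $T'$ ranges over the samples that differ from $T$ in at most $k$ positions.

**Theorem 2.7** *There are universal constants $c,C>0$ such that the following hold for $2\le d\le n$ and $1\le k\le n/2$.*

*(a) For every countable class of VC dimension $d$, every $P$ and every ERM,*

$$
\beta_{n,k}\le C\sqrt{kd/n},\qquad\alpha_{n,k}\le Ck\sqrt{d/n}.
$$

*(b) For every class that shatters $d$ points, some $P$ and some ERM satisfy $\beta_n\ge c\sqrt{d/n}$.*

*(c) For some class of VC dimension $d$ and some $P$, every ERM satisfies*

$$
\beta_{n,k}\ge c\min\{1,\sqrt{kd/n}\},\qquad\alpha_{n,k}\ge c\min\{1,k\sqrt{d/n}\}.
$$

Thus a countable class has finite VC dimension if and only if $\beta_n\to0$ uniformly over its ERMs and over $P$. The predictions of an ERM withstand $o(n/d)$ random deletions and $o(\sqrt{n/d})$ adversarial replacements, and both thresholds are exact. The example in (c) also shows that Theorem 2.4 with $\xi=0$ and Theorem 2.5 are optimal up to constants.

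Finally we consider the SVM with offset in the setting of Hush et al. (2007). Let $H$ be a separable reproducing kernel Hilbert space of measurable functions on $X$ whose kernel is at most $K^2$ on the diagonal. For $\lambda>0$ the SVM minimizes

$$
\lambda\|h\|_H^2+\frac1n\sum_{i=1}^nL_{\rm hinge}(b+h,z_i),\qquad L_{\rm hinge}(f,z):=\max\{0,1-yf(x)\},
$$

over $h\in H$ and $|b|\le1+\lambda^{-1/2}K$. Their Remark 2.7 explains why this restriction on $b$ is harmless. The clipped loss is $L_\gamma(f,z):=\min\{1,\max\{0,1-yf(x)/\gamma\}\}$.

**Theorem 2.8** *Let $n\ge2$ and $0<\gamma\le1$. For every measurable selection of SVM solutions, the hypothesis stability with respect to $L_\gamma$ satisfies*

$$
\frac1{\sqrt{8n}}\le\sup_P\beta_n\le\frac{7(1+2\lambda^{-1/2}K)}{\gamma\sqrt{n-1}}.
$$

*The upper bound with $\gamma=1$ also holds with respect to $L_{\rm hinge}$.*

**Remark 2.9** Without offset, Bousquet and Elisseeff (2002) bound the stability of the SVM by $K^2/(2\lambda n)$, which vanishes when $\lambda n\to\infty$. By Theorem 2.8 the same condition makes the SVM with offset hypothesis stable, whichever optimal offset is chosen. For fixed $\lambda$ and $\gamma$ the exact worst-case order is $n^{-1/2}$.

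## 3 Proofs

For $T\sim P^n$ put $r_n:=\mathbb E\,\mathcal R_P(\hat A_T)$ and $e_n:=\mathbb E\inf\mathcal R_T$. Since $\mathcal R_T$ is the average of the functions $\mathcal R_{T^{-i}}$, its infimum is at least the average of their infima. Together with the definitions this gives

$$
e_{n-1}\le e_n,\qquad r_n-e_n=\Delta_n+\xi_n. \tag{4}
$$

Theorem 2.2 follows from a discrete form of the inequality $2|M_{12}|\le M_{11}+M_{22}$ for positive semidefinite matrices. Its proof uses only cyclic monotonicity in the sense of Rockafellar (1966).

**Lemma 3.1** *Let $J,a,b:\mathcal F\to\mathbb R$, and for $s,t\in\{0,1\}$ let $f_{st}$ minimize $J+sa+tb$. Put $a_{st}:=a(f_{st})$, $b_{st}:=b(f_{st})$ and*

$$
x_t:=a_{0t}-a_{1t},\quad y_s:=b_{s0}-b_{s1},\quad u_t:=b_{0t}-b_{1t},\quad v_s:=a_{s0}-a_{s1}.
$$

*Then $x_t\ge0$, $y_s\ge0$, and*

$$
|u_0|\le\min\{x_0,x_1\}+\max\{y_0,y_1\}, \tag{5}
$$

$$
|u_0|+|u_1|+|v_0|+|v_1|\le x_0+x_1+y_0+y_1. \tag{6}
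$$

*Proof* Let $m_{st}$ be the minimal values. Evaluating the criterion of $(s',t')$ at $f_{st}$ gives

$$
m_{s't'}-m_{st}\le(s'-s)a_{st}+(t'-t)b_{st}.
$$

The right sides therefore have a nonnegative sum along every closed path in $\{0,1\}^2$. Going back and forth along an edge gives $x_t,y_s\ge0$.

Let a bar denote the average over the two indices. The definitions give

$$
a_{00}-a_{11}=\bar x+\bar v,\qquad b_{00}-b_{11}=\bar y+\bar u,\qquad b_{10}-b_{01}=\bar y-\bar u.
$$

Four closed paths now yield

$$
\begin{aligned}
00\to11\to10\to00:&\qquad x_0+\bar y+\bar u\ge0,\\
00\to01\to11\to00:&\qquad x_1+\bar y+\bar u\ge0,\\
00\to11\to00:&\qquad \bar x+\bar y+\bar u+\bar v\ge0,\\
00\to10\to11\to01\to00:&\qquad \bar x+\bar y-\bar u+\bar v\ge0.
\end{aligned}
$$

Replacing $(J,a,b)$ by $(J+a,-a,b)$ preserves $x_0,x_1,\bar y$ and changes the signs of $\bar u$ and $\bar v$. We may also exchange $a$ and $b$. Hence

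$$
|\bar u|\le\bar y+\min_tx_t,\qquad|\bar v|\le\bar x+\min_sy_s,\qquad|\bar u|+|\bar v|\le\bar x+\bar y. \tag{7}
$$

Since $u_0-u_1=y_0-y_1$, we have $|u_0|\le|\bar u|+|y_0-y_1|/2$, which gives (5). Using also $v_0-v_1=x_0-x_1$,

$$
\frac{|u_0|+|u_1|}2=\max\{|\bar u|,\ \bar y-\min_sy_s\},\qquad
\frac{|v_0|+|v_1|}2=\max\{|\bar v|,\ \bar x-\min_tx_t\}.
$$

By (7) and $x_t,y_s\ge0$, each of the four possible sums is at most $\bar x+\bar y$. This is (6). □

*Proof of Theorem 2.2* Let $W\sim P^{n+1}$ and let $(i,j)$ be an independent uniform pair of distinct positions. Apply Lemma 3.1 with

$$
J=S_{W^{-\{i,j\}}},\qquad a=L(\cdot,z_i),\qquad b=L(\cdot,z_j),
$$

taking for $f_{00},f_{10},f_{01},f_{11}$ the outputs of $\hat A$ on $W^{-\{i,j\}},W^{-j},W^{-i},W$.

The sample $W^{-j}$ has law $P^n$, the point $z_i$ occupies an independent uniform position in it, and $z_j$ is independent of both. Therefore

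$$
\|u_0\|_p=\beta_n(p),\qquad\|x_0\|_p=\pi_n(p),\qquad\|x_1\|_p=\pi_{n+1}(p).
$$

Exchanging $i$ and $j$ shows that $v_t$ has the law of $u_t$ and that $y_t$ has the law of $x_t$. Taking expectations in (6) gives $\beta_n\le\pi_n+\pi_{n+1}$. Since $x_0\ge0$, (4) gives

$$
\pi_n=\mathbb Ex_0=r_{n-1}-e_n\le\Delta_{n-1}, \tag{8}
$$

and likewise $\pi_{n+1}\le\Delta_n$. This proves (1).

By (5) we have $|u_0|\le x_0+y_0+y_1$, which gives the bound on $\beta_n(p)$. The last assertion is (5) for the fixed sample $W=(T,z)$ and $j=n+1$. □

For Theorem 2.4 we test the two models on a whole block of new points. Passing to blocks to gain a square root is also the idea of Peres (2004) for weighted majority.

**Lemma 3.2** *If $Y_1,\dots,Y_l$ are i.i.d. and integrable, with sum $\Sigma$, then $\mathbb E|Y_1|\le4l^{-1/2}\,\mathbb E|\Sigma|$.*

*Proof* For independent random signs, Khintchine's inequality (Szarek 1976) gives

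$$
\mathbb E\Big|\sum_j\varepsilon_ja_j\Big|\ge2^{-1/2}\|a\|_2\ge(2l)^{-1/2}\|a\|_1.
$$

Let $Y'_j$ be independent copies. The variables $Y_j-Y_j'$ are symmetric, so

$$
2\,\mathbb E|\Sigma|\ge\mathbb E\Big|\sum_j(Y_j-Y_j')\Big|\ge\sqrt{l/2}\;\mathbb E|Y_1-Y_1'|\ge\sqrt{l/2}\;\mathbb E|Y_1-\mathbb EY_1|.
$$

Also $|\mathbb EY_1|\le\mathbb E|\Sigma|/l$, and $2\sqrt2+1\le4$. □

*Proof of Theorem 2.4* Put $\Gamma:=\Delta+\xi$ and $Q_W(f):=S_W(f)-\inf S_W\ge0$. Let $W\sim P^M$, and let $W'$ be a subsample of size $m\in\{n-k,n\}$ whose positions are independent of the data. By (4),

$$
\mathbb E\,Q_W(\hat A_{W'})=m(e_m+\xi_m)+(M-m)r_m-Me_M\le n\xi+(M-m)\Gamma. \tag{9}
$$

Let $f:=\hat A_T$ and $g:=\hat A_{T^{-I}}$. Form $W$ by appending $l\ge k$ independent points $z_1',\dots,z_l'$ to $T$. Then

$$
\sum_{j=1}^l\big(L(f,z'_j)-L(g,z'_j)\big)=Q_W(f)-Q_W(g)-Q_T(f)+Q_T(g).
$$

All four quantities $Q$ are nonnegative. By (9), the expected absolute value of the left side is at most

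$$
4n\xi+2(l+k)\Gamma\le4n\xi+4l\Gamma.
$$

Given $T$ and $I$ its summands are i.i.d., so Lemma 3.2 yields

$$
\beta_{n,k}\le16\big(n\xi/\sqrt l+\sqrt l\,\Gamma\big).
$$

Choose $l=\max\{k,\lceil n\xi/\Gamma\rceil\}$. Then $n\xi/\Gamma\le l\le k+n\xi/\Gamma$, and the assertion follows. □

*Proof of Theorem 2.5* Put $s:=n\xi$ and

$$
\omega(t):=\min\{|t|,t^2/s\},\qquad\rho(f,g):=\big(\mathbb E_z\,\omega(D_{fg}(z))\big)^{1/2}.
$$

On $[0,\infty)$ the function $\sqrt\omega$ is increasing, concave and zero at the origin, hence subadditive. By Minkowski's inequality $\rho$ is a pseudometric. We must bound the expected squared $\rho$-diameter of $A_T^\xi$.

An element of $A_T^\xi$ is a $\xi$-minimizer in every subclass that contains it. By monotone convergence we may therefore assume that $\mathcal F$ is finite. We may also assume that $\rho\not\equiv0$.

*An auxiliary criterion.* For probability vectors $\mu$ on $\mathcal F$ define

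$$
V(\mu):=\sum_{f,g}\mu_f\mu_g\rho(f,g),\qquad
J_T(\mu):=\sum_f\mu_fS_T(f)-\frac s2\ln V(\mu),
$$

with $J_T(\mu)=\infty$ if $V(\mu)=0$. The minimum $M(T)$ of $J_T$ is finite and attained. It is a Lipschitz function of $(S_T(f))_f$, hence integrable.

Fix $T$, let $\mu$ be a minimizer and write $V:=V(\mu)>0$. As in the equivalence theorem of Kiefer and Wolfowitz (1960), we differentiate towards the point mass at a model $g$. This gives

$$
0\le S_T(g)-\sum_f\mu_fS_T(f)-\frac sV\Big(\sum_f\mu_f\rho(f,g)-V\Big).
$$

For $g\in A_T^\xi$ the first two terms add up to at most $s$, so $\sum_f\mu_f\rho(f,g)\le2V$. By the triangle inequality,

$$
\operatorname{diam}_\rho A_T^\xi\le4V. \tag{10}
$$

*Reweighting by a new point.* Let $\tau(t):=\max\{-1,\min\{1,t/s\}\}$, so that $t\tau(t)=\omega(t)$ and $s\tau(t)^2\le\omega(t)$. Define

$$
w_{fg}:=\frac V{\max\{V,\rho(f,g)\}},\qquad
\psi_f(z):=\sum_g\mu_gw_{fg}\big(\tau(D_{fg}(z))-\mathbb E\,\tau(D_{fg})\big).
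$$

Then

$$
|\psi_f|\le2,\qquad\mathbb E_z\psi_f=0,\qquad\sum_f\mu_f\psi_f=0,\qquad\mathbb E_z\psi_f^2\le V^2/s. \tag{11}
$$

The third relation holds because $w_{fg}$ is symmetric and $\tau(D_{fg})$ is antisymmetric in $(f,g)$. The fourth follows from Minkowski's inequality and $w_{fg}\|\tau(D_{fg})\|_2\le w_{fg}\rho(f,g)/\sqrt s\le V/\sqrt s$.

The covariance of $\tau(D_{fg})$ with $L(f,\cdot)-L(g,\cdot)$ equals $\rho(f,g)^2$. Using antisymmetry again, and the inequality $\min\{\rho^2,V\rho\}\ge V\rho-V^2/4$, we obtain

$$
\mathbb E_z\sum_f\mu_f\psi_f(z)L(f,z)=\frac12\sum_{f,g}\mu_f\mu_gw_{fg}\rho(f,g)^2\ge\frac38V^2. \tag{12}
$$

By (11), $\mu^z_f:=\mu_f(1-\psi_f(z)/4)$ defines a probability vector with $\mathbb E_z\mu^z=\mu$. The numbers $\nu_{fg}:=\mu_f\mu_g\rho(f,g)/V$ sum to one, so Jensen's inequality gives

$$
-\ln\frac{V(\mu^z)}V\le-\sum_{f,g}\nu_{fg}\Big(\ln\big(1-\tfrac14\psi_f(z)\big)+\ln\big(1-\tfrac14\psi_g(z)\big)\Big).
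$$

Since $-\ln(1-t)\le t+t^2$ for $|t|\le1/2$, (11) implies

$$
-\frac s2\,\mathbb E_z\ln\frac{V(\mu^z)}V\le\frac{V^2}{16}. \tag{13}
$$

*Conclusion.* Let $T^{i,z}$ be $T$ with $z_i$ replaced by $z$. From $M(T^{i,z})\le J_{T^{i,z}}(\mu^z)$, (12) and (13) we get

$$
\mathbb E_zM(T^{i,z})\le M(T)+\sum_f\mu_f\big(\mathcal R_P(f)-L(f,z_i)\big)-\frac3{32}V^2+\frac1{16}V^2.
$$

Averaging over $i$ and using (10),

$$
\frac1{512}\big(\operatorname{diam}_\rho A^\xi_T\big)^2\le\sup_f\big(\mathcal R_P(f)-\mathcal R_T(f)\big)+M(T)-\frac1n\sum_i\mathbb E_zM(T^{i,z}).
$$

The samples $T^{i,z}$ and $T$ have the same law, so taking expectations proves (2).

Now let $0\le L\le1$. Then $|D_{fg}|\le2$, so $\omega(D_{fg})=D_{fg}^2/s$ whenever $s\ge2$. Applying (2) with tolerance $\max\{2/n,\xi\}$ bounds the variance part of the squared norm in (3) by the first term on the right. For $f,g\in A_T^\xi$ the remaining part satisfies

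$$
(\mathcal R_P(f)-\mathcal R_P(g))^2\le|\mathcal R_P(f)-\mathcal R_P(g)|\le\xi+2\sup|\mathcal R_P-\mathcal R_T|.
$$

This proves (3). □

*Proof of Theorem 2.7* (a) A class of VC dimension $d$ satisfies $\bar G_m\le C_0\sqrt{d/m}$ for all $m$, with $C_0$ universal (Devroye and Lugosi 2001, Chaps. 3–4). Since $\Delta_m\le\bar G_m$, Theorem 2.4 gives the first bound. If $T'$ differs from $T$ in at most $k$ positions, then $\hat A_{T'}\in A_T^{2k/n}$. The squared $L_2$ distance between two 0–1 losses is the probability that the classifiers disagree, so (3) gives the second bound.

(b) Let $x$ be uniform on $d$ shattered points and let $y$ be an independent fair sign. At each of these points let the ERM predict the majority label, and $(-1)^{|T|}$ in case of a tie. The two predictions at the test point differ if its labels are tied in $T^{-i}$ and $x_i$ is another point. The latter event is independent of the former and has probability at least $1/2$.

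The sum $\Sigma$ of the labels of $T^{-i}$ at a fixed point has characteristic function $(1-(1-\cos t)/d)^{n-1}\ge0$, so $0$ is its most likely value. By Chebyshev's inequality, $|\Sigma|\le2\sqrt{n/d}$ with probability at least $3/4$. This range contains at most $5\sqrt{n/d}$ integers. Hence $\beta_n\ge\frac3{40}\sqrt{d/n}$.

(c) Let $N=2^d$, let $x$ be uniform on $\{-1,1\}^N$, let $y=1$, and let $\mathcal F$ consist of the coordinate maps $f_1,\dots,f_N$. This class has VC dimension $d$, and distinct members disagree with probability $1/2$. The numbers $C_j$ of sample points that $f_j$ classifies correctly are independent $\mathrm{Bin}(n,1/2)$ variables.

Put $m_0:=\lfloor n/2\rfloor$. The standard lower bound on binomial tails from Stirling's formula provides a universal $c_0>0$ such that

$$
\Pr(C_1\ge m_0+r)\ge c_02^{-d},\qquad r:=\lceil c_0\sqrt{nd}\,\rceil.
$$

Consequently each half of the indices contains a $j$ with $C_j\ge m_0+r$ with probability at least $c_1:=1-e^{-c_0/2}$.

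*Random deletions.* Let $\varphi$ increase linearly from $0$ to $1$ on $[k/2-4\sqrt k,\,k/2+4\sqrt k]$ and be constant on either side. The function

$$
\chi(m):=\mathbb E\,\varphi(|I\cap\{1,\dots,m\}|)
$$

is nondecreasing. Apply $\varphi$ to the number of points in $I$ that a model classifies correctly. For $\hat A_T$ the expectation is $\mathbb E\chi(\max_jC_j)$. For $\hat A_{T^{-I}}$ that number is $\mathrm{Bin}(k,1/2)$, as it is for $f_1$, so the expectation is $\mathbb E\chi(C_1)$. Therefore

$$
2\beta_{n,k}=\Pr(\hat A_T\ne\hat A_{T^{-I}})\ge\mathbb E\big(\chi(\max_jC_j)-\chi(C_1)\big)\ge\frac{c_1}2\big(\chi(m_0+r)-\chi(m_0)\big).
$$

In the last step we used the event that $C_1\le m_0$ while some index in the second half reaches $m_0+r$.

Let $m=m_0+j$ with $0\le j<r$ and $j\le n/(2\sqrt k)$. Conditioning on $m+1\in I$ gives

$$
\chi(m+1)-\chi(m)=\frac kn\,\mathbb E\big(\varphi(\eta+1)-\varphi(\eta)\big),
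$$

where $\eta$ is hypergeometric with mean $(k-1)m/(n-1)$ and variance at most $k/4$. This mean is within $\sqrt k$ of $(k-1)/2$. By Chebyshev's inequality, both $\eta$ and $\eta+1$ lie in the linear range of $\varphi$ with probability at least $3/4$. The increment is thus at least $3\sqrt k/(32n)$. There are at least $\min\{r,n/(2\sqrt k)\}$ such values of $j$, which proves the bound on $\beta_{n,k}$.

*Adversarial replacements.* With probability at least $c_1^2$, the second largest count $C'$ is at least $m_0+r$. For $m_0+r\le m\le n$ we have

$$
\frac{\Pr(C_1=m+1)}{\Pr(C_1=m)}=\frac{n-m}{m+1}\le1-\frac rn.
$$

Condition on the smallest maximizing index and on all the other counts. The largest count is then binomial, conditioned to be at least $C'$ or at least $C'+1$. Hence, with probability at least $c_1^2(1-e^{-kr/n})$, the two largest counts are positive and differ by some $t\le k$.

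On this event let $\hat A_T=f_j$, and let $f_l$ be a best remaining model. If $t\ge1$, there are $t$ sample points where $f_j$ is right and $f_l$ is wrong, and we exchange coordinates $j$ and $l$ in these points. If $t=0$, we flip coordinate $j$ in one point where $f_j$ is right. In either case $f_l$ is strictly better than $f_j$ on the resulting sample $T'$, so $\hat A_{T'}\ne\hat A_T$. Thus $\alpha_{n,k}\ge\frac12c_1^2(1-e^{-kr/n})$, as required. □

*Proof of Theorem 2.8* The SVM is an ERM for the loss

$$
L((b,h),z):=\lambda\|h\|_H^2+L_{\rm hinge}(b+h,z).
$$

Comparison with $(0,0)$ shows that every solution has $\lambda\|h\|_H^2\le1$. Put $B:=1+2\lambda^{-1/2}K$. Symmetrization and the contraction principle (Ledoux and Talagrand 1991) give

$$
\Delta_m\le\frac2m\,\mathbb E\sup_{b,h}\sum_{i=1}^m\varepsilon_i(b+h(x_i))\le\frac{2B}{\sqrt m},
$$

where the supremum is over $|b|\le1+\lambda^{-1/2}K$ and $\lambda\|h\|^2_H\le1$.

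Theorem 2.2 controls the change of $L$, so it remains to control the change of the penalty. Let $f=(b,h)$ and $f'=(b',h')$ be the solutions on $T$ and $T^{-i}$. For $0<t<1$, optimality and convexity give

$$
S_T(f)\le S_T((1-t)f+tf')\le(1-t)S_T(f)+tS_T(f')-t(1-t)n\lambda\|h-h'\|_H^2.
$$

Rearranging, letting $t\to0$ and using $S_{T^{-i}}(f')\le S_{T^{-i}}(f)$, we find

$$
n\lambda\|h-h'\|_H^2\le S_T(f')-S_T(f)\le L(f',z_i)-L(f,z_i).
$$

By (8) the right side has expectation at most $\Delta_{n-1}$. Hence

$$
\mathbb E\big|\lambda\|h\|_H^2-\lambda\|h'\|_H^2\big|\le2\sqrt\lambda\;\mathbb E\|h-h'\|_H\le2\sqrt{\Delta_{n-1}/n}\le\Delta_{n-1}+\frac1n.
$$

The hypothesis stability for the hinge loss is therefore at most $2\Delta_{n-1}+\Delta_n+1/n\le7B/\sqrt{n-1}$. For $\gamma\le1$ the loss $L_\gamma$ is a $\gamma^{-1}$-Lipschitz function of $L_{\rm hinge}$, which proves the upper bound.

For the lower bound let $x$ be constant and let $y$ be a fair sign. Every solution has $h=0$. If the label $\sigma$ has a strict majority, then $\sigma b\ge1$ and the clipped loss is $\mathbf 1\{y\ne\sigma\}$. One of $T$ and $T^{-i}$ has even size, and it is tied with probability at least $(2n)^{-1/2}$. Given the tied sample, the majority label of the other sample is a fair sign. The conditional expected difference of the clipped losses is then $1/2$, whatever offset is selected in the tie. □

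## 4 Discussion

For an empirical risk minimizer, small expected deviance forces small hypothesis stability. Every bound on the expected deviance, whether it comes from covering numbers, localization or the graphical method of Hush et al. (2007), is therefore also a stability bound. Such a minimizer can still jump between distant models, but the probability of a jump, weighted by its size, is limited by the amount of overfitting. That probability need not be exponentially small, as the ties in the proof of Theorem 2.8 show. Our results therefore do not replace the exponential deviance bounds of Hush et al.

Minimization over all parameters together is essential. Let $z$ be a fair sign and let $L((u,s),z)=u(z-s)$, with $u\in\{-1,1\}$ and $s\in[-1,1]$. For each $u$ take $s$ to be the sample mean, which is a uniformly stable rule. Both values of $u$ then have empirical risk zero, so $u=(-1)^{|T|}$ minimizes the empirical risk along the graph. This graphical algorithm has $\Delta_n=0$ and $\beta_n=2$. The graphical framework thus contains algorithms that generalize without being hypothesis stable, although the standard SVM with offset is not one of them.
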